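# Sharp Rates and a Gaussian Limit for the Maximizer of $k$-NN Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak of a noisy function on $\mathbb R^D$ can be estimated by the sample point with the largest $k$-NN regression value. The known bound on the squared error comes from the sup-norm, requires $k\gtrsim\log n$, and has noise term $\sqrt{(\log n)/k}$. We show that the exact worst-case order, capped at a constant, is
$$\Big(\frac kn\Big)^{2/D}+\frac{\log(2k)}{\sqrt{k\log n}}+\frac{\sqrt{\log n}}{k}.$$
The threshold for consistency is therefore $k\asymp\sqrt{\log n}$. For a regular design and $\log n\ll k\ll n^{4/(4+D)}$, we prove that the maximizer is asymptotically normal, with a logarithmic factor that *reduces* its error. Its regret has a chi-square limit that depends on neither the design nor the curvature of the peak.

## 1 Introduction

Suppose that a random search produces observations $y_i=f(x_i)+\xi_i$. We average each observation with its nearest neighbors and report the point $\hat x$ with the best average. Jiang (2019) analyzed this procedure as an application of his uniform bound for the $k$-NN regression estimate $f_k$. If $f$ has a quadratic peak at $x_0$ and $k\gtrsim \log n$, he showed that with high probability
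$$|\hat x-x_0|^2\lesssim (k/n)^{2/D}+\sqrt{(\log n)/k}.\tag{1}$$

We ask whether $f_k$ has to be uniformly accurate for its maximizer to be accurate, and what the true error of $\hat x$ is.

The last term in (1) is the height of the largest noise average. But a small ball around $x_0$ also contains many neighborhoods, and one of them has a noise average that is nearly as large. Only the *gap* between these two extremes can mislead the search. Since every $k$-NN average has exactly $k$ terms, the extremes are drawn from the same distribution, and the gap can be much smaller than the height.

We use this observation to find the worst-case error of $\hat x$ for every $k$ up to a constant fraction of $n$. We then find its limit law in the undersmoothed regime. There $\hat x$ behaves like a draw from the density proportional to $e^{\beta f(x)}$, with an explicit inverse temperature $\beta$.

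## 2 Related Works and Contributions

### 2.1 Rates for the Maximizer

The proof of (1) adapts the analysis of density modes by Dasgupta and Kpotufe (2014). Portier (2021) and Bettinger, Portier and Saumard (2026) have since extended the uniform bounds for $k$-NN regression. A better sup-norm bound cannot give our results, because under Gaussian noise the sup-norm error really is of order at least $\sqrt{\log(n/k)/k}$.

Other work studies optimally tuned procedures. See Akhavan, Gogolashvili and Tsybakov (2022) for regression, where the minimax rate for twice-smooth functions is $n^{-1/(4+D)}$, and Arias-Castro, Qiao and Zheng (2022) for densities. Our subject is the $k$-NN maximizer at an arbitrary $k$, for which (1) is the best bound we know of. Theorem 1 improves it under the same assumptions and removes the lower restriction on $k$. Theorem 2 shows that each term of the new bound is needed.

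### 2.2 Limit Laws

The classical normal limits for kernel estimates of a peak come from linearizing the gradient (Parzen 1962; Eddy 1980; Romano 1988; Facer and Müller 2003). Their covariance has the form $H^{-1}\Sigma H^{-1}$, where $-H$ is the Hessian. For flat windows, Chernoff (1964) found a non-normal limit.

In those results the window is wider than the estimation error. Theorem 3 treats the opposite regime, in which many disjoint windows compete. The limit is normal although the window is flat, and its covariance is $H^{-1}$. We have not found this limit in the literature.

### 2.3 Extreme Values

That Gaussian maxima can fluctuate less than their individual terms is known as superconcentration (Chatterjee 2014). Our limit theorem uses the blocking and double-sum methods of extreme value theory; see Leadbetter, Lindgren and Rootzén (1983), who also treat normal sequences with a trend, and Piterbarg (1996). Kabluchko and Wang (2014) treat non-Gaussian scans on the line. The last step uses the familiar link between Gumbel maxima and softmax probabilities (Yellott 1977).

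Our windows are random and our noise is only sub-Gaussian. We handle this by working with ratios of tail probabilities, so that no exact tail constant is needed.

## 3 Worst-Case Rate

The points $x_1,\dots,x_n$ are i.i.d. with density $p$ on a compact set $\mathcal X\subset\mathbb R^D$. The errors $\xi_i$ are i.i.d. and independent of the points. Our first assumption follows from Jiang's conditions on the support and the density.

**Assumption 1 (Design).** There are $\mu,r_0>0$ such that $\mathbb P(x_1\in B(x,s))\ge\mu s^D$ for all $x\in\mathcal X$ and $0<s\le r_0$.

**Assumption 2 (Noise).** $\mathbb E\xi_1=0$ and $\mathbb Ee^{\theta\xi_1}\le e^{\sigma^2\theta^2/2}$ for all $\theta\in\mathbb R$.

By compactness, the next assumption holds whenever $f$ is continuous and has a unique, interior maximizer with negative definite Hessian.

**Assumption 3 (Quadratic peak).** There are $x_0\in\mathcal X$ and $\check C,\hat C>0$ such that, for all $x\in\mathcal X$,
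$$\check C|x-x_0|^2\le f(x_0)-f(x)\le\hat C|x-x_0|^2 .$$

**Definition 1.** Let $N_i$ be the set of indices of the $k$ sample points nearest to $x_i$, including $i$. It is almost surely unique. Put $f_k(x_i)=k^{-1}\sum_{j\in N_i}y_j$, and let $\hat x$ be a sample point maximizing $f_k$. Ties may be broken in any way.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–3 hold. Let $n\ge3$, $1\le k\le n$ and $1/n\le\delta<1$. With probability at least $1-\delta$,*
$$|\hat x-x_0|^2\le C\left[\Big(\frac kn\Big)^{2/D}+\frac{\log(2k/\delta)}{\sqrt{k\log n}}+\frac{\sqrt{\log n}}k\right].$$
*If the noise is Gaussian, then with probability at least $1-\delta$,*
$$|\hat x-x_0|^2\le C\left[\Big(\frac kn\Big)^{2/D}+\frac{\log\big(2k(\log n)/\delta\big)}{\sqrt{k\log n}}\right].$$
*The constant $C$ depends only on $D,\mu,r_0,\sigma,\check C,\hat C$ and the diameter of $\mathcal X$.*

The three terms have different causes: an asymmetric peak, a crowded region of the design, and a single large error. Write $\psi=\psi_1+\psi_2+\psi_3$, where
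$$\psi_1=(k/n)^{2/D},\qquad\psi_2=\frac{\log(2k)}{\sqrt{k\log n}},\qquad\psi_3=\frac{\sqrt{\log n}}k .$$

**Definition 2.** Let $\mathcal C$ be the class of models on $[-1,1]^D$ in which $p\ge2^{-D-1}$, Assumption 2 holds with $\sigma=1$, and $f$ is continuous, has Hessian $-2I$ at $x_0=0$, and satisfies Assumption 3 with $\check C=1$ and $\hat C=2$.

**Theorem 2 (Lower bound).** *There are $c,n_0>0$, depending only on $D$, such that for all $n\ge n_0$ and $1\le k\le cn$, some model in $\mathcal C$ satisfies*
$$\mathbb P\big(|\hat x-x_0|^2\ge c\min\{1,\psi\}\big)\ge c .$$

The two theorems give the threshold for consistency.

**Corollary 1.** *Let $k=o(n)$. Then $\hat x\to x_0$ in probability, uniformly over $\mathcal C$, if and only if $k/\sqrt{\log n}\to\infty$. Under Gaussian noise, $\hat x$ is consistent for every $k=o(n)$.*

**Remark 1.** At $k\asymp\log n$ the bound (1) is a constant, whereas $\psi\asymp(\log n)^{-1/2}$. For $k=(\log n)^a$ with $a\ge2$, Theorem 1 improves (1) by a factor of order $\log n/\log\log n$.

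**Remark 2.** When $k$ is a positive power of $n$, $\psi$ has the same order as (1). In particular, no choice of $k\le cn$ improves on the worst-case error $((\log n)/n)^{1/(4+D)}$. The design responsible for this has a tall spike near $x_0$. The next section shows that the behavior is different for a fixed regular design.

## 4 Limit Law

We now fix $f$, $p$ and the noise distribution.

**Assumption 4 (Local regularity).** The point $x_0$ is interior to $\mathcal X$, and $p$ is positive and Hölder continuous, with any exponent, near $x_0$. The noise has variance $\tau^2>0$. For a positive definite matrix $H$,
$$f(x_0)-f(x_0+z)=\tfrac12z^\top Hz+o(|z|^2).$$

Informally, there are about $n/k^{1+D/4}$ disjoint neighborhoods close enough to $x_0$ to compete. The logarithm of this number determines how strongly a small advantage in $f$ affects the chance of winning.

**Theorem 3 (Gaussian limit).** *Suppose Assumptions 1–4 hold, $k/\log n\to\infty$ and $k=o(n^{4/(4+D)})$. Put*
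$$L=\log\frac{n}{k^{1+D/4}},\qquad\beta=\frac{\sqrt{2kL}}{\tau}.$$
*Then*
$$\sqrt\beta\,(\hat x-x_0)\xrightarrow{d}N(0,H^{-1}),\qquad 2\beta\,\big(f(x_0)-f(\hat x)\big)\xrightarrow{d}\chi^2_D .$$

**Remark 3.** For $k=n^a$ with $0<a<4/(4+D)$, the squared error has exact order $1/\sqrt{k\log n}$. This is smaller than (1) by a factor $\log n$. For $k=n^{4/(4+D)}/\omega_n$, with $\omega_n\to\infty$ arbitrarily slowly, the error has order $n^{-1/(4+D)}(\omega_n/\log\omega_n)^{1/4}$.

**Remark 4.** Let $\hat\tau$ be consistent for $\tau$, and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2_D$. Then
$$\mathbb P\left(f(x_0)-f(\hat x)\le\frac{\hat\tau\,q_{1-\alpha}}{\sqrt{8kL}}\right)\to1-\alpha .$$
This is an asymptotically exact confidence bound for the regret of a random search, and it needs no estimate of $H$ or $p$. We do not prove a rate for this convergence.

## 5 Proofs

Write $W_i=\sum_{j\in N_i}\xi_j$. The letters $c,C$ denote positive constants that may change from line to line. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

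We use the following form of *Poissonization*. On a set of probability $q$, the sample and a Poisson process of intensity $np$, both marked with i.i.d. errors, are within total variation distance $q$. This follows from $d_{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$ (Barbour and Hall 1984).

### 5.1 Proof of Theorem 1

The first lemma supplies many independent competitors near the peak.

**Lemma 1.** *Let $\bar h=(32(k+\log n)/(\mu n))^{1/D}$ and suppose $\bar h\le r\le r_0$. With probability at least $1-1/(4n)$, every sample point has $k$-NN radius at most $\bar h$, and $B(x_0,r)$ contains at least $\max\{1,cnr^D/k^2\}$ sample points whose sets $N_i$ are pairwise disjoint.*

*Proof.* A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. Given $x_i$, the number of other points in $B(x_i,\bar h)$ has mean at least $16(k+\log n)$. The number of points in $B(x_0,r)$ has mean at least $\mu nr^D\ge32(k+\log n)$. So outside an event of probability $e^{-2}/n+e^{-4}/n^4$, all radii are at most $\bar h$ and $B(x_0,r)$ contains at least $\mu nr^D/2$ points.

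We next use the cone argument of Stone (1977). Cover $\mathbb R^D$ by $C$ cones with apex $x_j$ and angular diameter less than $\pi/3$. If $j\in N_i$ and $i\neq j$, then $x_i$ is among the $k$ points of its cone closest to $x_j$, since every closer point of that cone is nearer to $x_i$ than $x_j$ is. Thus each index lies in at most $Ck$ sets, and each set meets at most $Ck^2$ sets. Greedy selection finishes the proof. ∎

The second lemma bounds the gap between two extreme quantiles of a sum. Its proof is Cramér's change of measure, applied after truncation.

**Lemma 2.** *Let $S=\xi_1+\dots+\xi_k$ and $\ell\ge\log(2k)$. There is $t\le2\sigma\sqrt{k\ell}$ such that $\mathbb P(S>t)\le2e^{-\ell}$ and, for all $0\le a\le\ell$,*
$$\mathbb P\Big(S\ge t-5\sigma a\sqrt{k/\ell}-200\sigma\sqrt\ell\Big)\ge\frac{e^{a-\ell}}{3\sqrt k}.$$

*Proof.* We first note that any sum $U$ of $k$ i.i.d. variables with values in $[-b,b]$ satisfies
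$$\mathbb P(|U-\mathbb EU|\le50b)\ge\frac3{4\sqrt k}.\tag{2}$$
Indeed, let $V=\operatorname{Var}U\le kb^2$. If $\sqrt V\le25b$, use Chebyshev's inequality. Otherwise, the Berry–Esseen error is at most $2b/\sqrt V$, so the probability is at least $(100\varphi(2)-4)b/\sqrt V\ge k^{-1/2}$.

Take $b=2\sigma\sqrt\ell$. The event $\{\max_{j\le k}|\xi_j|\le b\}$ fails with probability at most $2ke^{-2\ell}\le e^{-\ell}\le1/2$. Let $\mathbb P'$ be the law conditioned on this event. The errors remain i.i.d. under $\mathbb P'$, and $\mathbb P'/2\le\mathbb P\le\mathbb P'+e^{-\ell}$. Define
$$\Lambda(\theta)=\log\mathbb E'e^{\theta S},\qquad t(y)=\inf_{\theta>0}\frac{\Lambda(\theta)+y}\theta\quad(y\ge0),\qquad t=t(\ell).$$
Markov's inequality gives $\mathbb P'(S>t)\le e^{-\ell}$, and hence $\mathbb P(S>t)\le2e^{-\ell}$. Since $\Lambda(\theta)\le\log2+k\sigma^2\theta^2/2$, we have $t\le2\sigma\sqrt{k\ell}$. The function $t(y)$ is concave and $t(0)=\mathbb E'S\ge-2\sigma\sqrt k$. Therefore
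$$t(\ell-a)\ge t-\frac a\ell\big(t-t(0)\big)\ge t-5\sigma a\sqrt{k/\ell}.\tag{3}$$

We claim that for every $y\ge0$,
$$\mathbb P'\big(S\ge t(y)-100b\big)\ge\frac{3e^{-y}}{4\sqrt k}.\tag{4}$$
Put $s=t(y)-50b$. If $s\le\mathbb E'S$, then (4) follows from (2). Otherwise, $s$ lies strictly between the mean and the essential supremum of $S$ under $\mathbb P'$, because $t(y)$ is at most that supremum. So $\Lambda'(\theta)=s$ for some $\theta>0$.

Under $d\mathbb P_\theta=e^{\theta S-\Lambda(\theta)}d\mathbb P'$, the errors are i.i.d. in $[-b,b]$ and $S$ has mean $s$. On $\{|S-s|\le50b\}$ we have $S\le t(y)$, and thus
$$d\mathbb P'/d\mathbb P_\theta\ge e^{\Lambda(\theta)-\theta t(y)}\ge e^{-y}.$$
Applying (2) under $\mathbb P_\theta$ proves (4). The lemma follows from (3) and (4) with $y=\ell-a$. ∎

For $N(0,\tau^2)$ noise with $0<\tau\le\sigma$, we may instead take $t=\tau\sqrt{2k\ell}$. We have $\sqrt{\ell-a}\ge\sqrt\ell-a/\sqrt\ell$ and $\bar\Phi(\sqrt{2(\ell-a)})\ge ce^{a-\ell}/\sqrt\ell$. So the lemma then holds without the term $200\sigma\sqrt\ell$, and with right side $ce^{a-\ell}/\sqrt\ell$.

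*Proof of Theorem 1.* Set $\ell=\log(8n/\delta)\asymp\log n$ and $r=\max\{\bar h,(k\log n)^{-1/2}\}$. Considering $k\ge\log n$ and $k<\log n$ separately gives
$$r^2\le C\big[(k/n)^{2/D}+(k\log n)^{-1}\big].$$
If $r>r_0$, the theorem holds because $\mathcal X$ is bounded. Otherwise, condition on a design satisfying the conclusion of Lemma 1.

With $t$ from Lemma 2, we have $\max_iW_i\le t$ with probability at least $1-\delta/4$. Put
$$a=C_1\log\big(2k(\log n)/\delta\big),\qquad\Delta=5\sigma a\sqrt{k/\ell}+200\sigma\sqrt\ell,$$
omitting the second term of $\Delta$ for Gaussian noise. We claim that, with probability at least $1-\delta/4$, some $x_i\in B(x_0,r)$ has $W_i\ge t-\Delta$.

If $a\le\ell$, the disjoint sets give independent trials, and the failure probability is at most
$$\exp\left(-c\,\frac{nr^D}{k^2}\,\frac{e^{a-\ell}}{\sqrt{k\ell}}\right)\le\exp\left(-\frac{c\,\delta e^a}{k^2(k\log n)^{(D+1)/2}}\right)\le\frac\delta4$$
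for $C_1$ large. If $a>\ell$, then $t-\Delta\le-3\sigma\sqrt{k\ell}$, and the sub-Gaussian tail bound at a single point proves the claim.

On these events, compare $\hat x$ with that point $x_i$, whose neighbors lie in $B(x_0,2r)$. The average of $f$ over the neighbors of $\hat x$ must be at least $f(x_0)-4\hat Cr^2-\Delta/k$. Some neighbor has at least this value, and it is within $r$ of $\hat x$. Assumption 3 now gives
$$|\hat x-x_0|^2\le C(r^2+\Delta/k).$$

This proves the Gaussian bound. For the general bound it remains to absorb $(\log\log n)/\sqrt{k\log n}$. This quantity is at most $\psi_2$ when $k\ge\log n$, and at most $C\psi_3$ otherwise. ∎

### 5.2 Proof of Theorem 2

We need an anti-concentration fact from Chernozhukov, Chetverikov and Kato (2015), and recall its short proof.

**Lemma 3.** *If $M$ is the maximum of finitely many jointly Gaussian $N(0,1)$ variables, then for $s,t\ge0$,*
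$$\mathbb P(M>t+s)\ge e^{-s(t+s+1)}\,\mathbb P(M>t).$$

*Proof.* Remove repeated variables. Call the remaining ones $Z_j$, with correlations $\varrho_{ij}$. The density of $M$ is $\varphi(w)G(w)$, where
$$G(w)=\sum_j\mathbb P\big(Z_i-\varrho_{ij}Z_j\le(1-\varrho_{ij})w\text{ for all }i\neq j\big)$$
is nondecreasing. Hence $\mathbb P(M>t)/\bar\Phi(t)$ is nondecreasing. Now use $\varphi(w)/\bar\Phi(w)\le w+1$ for $w\ge0$. ∎

*Proof of Theorem 2.* Take $n$ large. Every design in $\mathcal C$ satisfies Assumption 1 with constants depending only on $D$. By Lemma 1, all $k$-NN radii are at most $\bar h$ with probability tending to one. We distinguish three cases. In the last two, $\psi_2>\psi_3$, which forces $k\ge\log n$.

*Case 1: $\psi_3\ge\psi_2$.* Here $k\le3\log^2n$ and $\psi\le3\psi_3$. Take the uniform design and $f(x)=-|x|^2$. Put
$$\rho^2=\min\{1,\psi_3\}/9,\qquad q=1/(n\rho^D),\qquad b^2=\log(1/(2q)).$$
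Then $\rho\ge1/\log n$, so $\bar h\le\rho/4$ and $b^2\sim\log n$. Let the noise equal $b$ and $-b$ with probability $q$ each, and $0$ otherwise. Its odd moments vanish, and
$$\mathbb E\xi^{2j}=e^{-b^2}b^{2j}\le j!\le(2j-1)!!.$$
So Assumption 2 holds with $\sigma=1$.

The number of points in $B(0,2\rho)$ with nonzero noise is binomial, with a mean depending only on $D$. So with probability at least $c$ there is exactly one, its noise is $+b$, and it lies in $B(0,\rho)\setminus B(0,\rho/2)$. At that point $f_k\ge b/k-4\rho^2>0$. On $B(0,\rho/4)$ we have $f_k\le0$. Hence $|\hat x|>\rho/4$.

*Case 2: $\psi_2>\psi_3$ and $\psi_1\le\varepsilon\psi_2$.* Take standard Gaussian noise and $f(x)=-|x|^2$. Put $\rho^2=\psi_2/(10^4D)$. Since $\bar h^2\le C\psi_1$, we can fix $\varepsilon\in(0,1)$, depending only on $D$, so that $\bar h<\rho$. Let $m=\lceil\rho^{-1/2}\rceil$. As $\rho^2\le k^{-1/3}$, we have
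$$\tfrac1{24}\log(2k)\le\log m\le\log n .$$

Let $Q_0=[-2\rho,2\rho]^D$ and $Q_1=Q_0+4\rho e_1$. Let the density equal a constant $p_0$ off $Q_1$, and $m^Dp_0$ on $Q_1$. The mass of $Q_0\cup Q_1$ is $O((m\rho)^D)=o(1)$. Thus $p_0\to2^{-D}$, and we may Poissonize on $Q_0\cup Q_1$.

Let $M$ be the maximum of $W_i/\sqrt k$ over the points of $[-\rho,\rho]^D$ whose $k$-NN radius is less than $\rho$, with $\max\emptyset=-\infty$. It depends only on the marked points in $Q_0$. Divide $Q_1$ into $m^D$ congruent cubes. Each carries a rescaled copy of the process in $Q_0$, so they yield $m^D$ independent copies of $M$.

The variable $M$ is finite with probability tending to one and has no finite atom. So there is $t\ge0$ with $\mathbb P(M>t)=1/3$, and a union bound gives $t\le2\sqrt{\log n}$. Put $s=(\log m)/(10\sqrt{\log n})$. Applying Lemma 3 given the locations and then averaging gives
$$\mathbb P(M>t+s)\ge\tfrac13m^{-1/2}.$$
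With probability $2/3-o(1)$, therefore, $M\le t$ while one of the copies exceeds $t+s$. Since $f\ge-36D\rho^2$ on $Q_1$ and $s/\sqrt k\ge\psi_2/240$, some point of $Q_1$ then has
$$f_k>\frac{t+s}{\sqrt k}-36D\rho^2>\frac t{\sqrt k}.$$
Every sample point in $[-\rho,\rho]^D$ has $f_k\le t/\sqrt k$. Hence $|\hat x|^2>\rho^2\ge c\psi$.

*Case 3: $\psi_2>\psi_3$ and $\psi_1>\varepsilon\psi_2$.* Take the uniform design and zero noise. Let $h$ be the radius of a ball of mass $k/n$. The restriction $k\le cn$ ensures $h\le1/4$. Define
$$g(z)=|z|^2+\big(z^{(1)}-\tfrac12\big)_+^2,\qquad f(x)=-h^2g(x/h),$$
where $z^{(1)}$ is the first coordinate. This model belongs to $\mathcal C$.

Let $\bar g(z)$ be the average of $g$ over $B(z,1)$. Then $\partial_1\bar g(0)>0$. So there are $|z_*|\le1/2$ and $\eta\in(0,1/2)$, depending only on $D$, with
$$\sup_{B(z_*,\eta)}\bar g<\inf_{B(0,\eta)}\bar g .$$
Since $k\to\infty$, the law of large numbers applies to the counts in any fixed grid on $[-3,3]^D$, rescaled by $h$. Refining the grid shows that $f_k(x_i)/h^2+\bar g(x_i/h)\to0$ in probability, uniformly over $|x_i|\le h$. Also, $B(hz_*,h\eta)$ contains a sample point with probability tending to one. Hence $|\hat x|^2>\eta^2h^2\ge c\psi$ with probability tending to one. ∎

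### 5.3 Proof of Theorem 3

After rescaling the responses, we may assume $\tau=1$. Call a sequence $v=v_n$ *moderate* if
$$v/\sqrt k\to\infty\quad\text{and}\quad v=O(\sqrt{k\log n}).$$
In particular $v=o(k)$. A limit proved along all moderate sequences holds uniformly between any two of them.

We use two standard results. Let $S_m$ be a sum of $m$ errors. Cramér's theorem (Petrov 1975, Chapter VIII) states that, for $x\to\infty$ with $x=o(\sqrt m)$,
$$\mathbb P(S_m>x\sqrt m)\sim\bar\Phi(x)\exp\big(x^3m^{-1/2}\Psi(x/\sqrt m)\big),$$
where $\Psi$ is analytic near $0$. The derivative in $x$ of the last exponent is $o(x)$. So for moderate $v$, uniformly over $k/2\le m\le k$, $v/2\le w\le2v$ and bounded $s$,
$$\log\mathbb P(S_m>w)\sim-\frac{w^2}{2m},\qquad\frac{\mathbb P(S_m>w+sk/v)}{\mathbb P(S_m>w)}=\exp\Big(-\frac{skw}{mv}+o(1)\Big).\tag{5}$$

Second, for any $m$ fixed points $z_j\in\mathbb R^D$,
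$$\mathbb P\Big(\sup_{\text{balls }B}\Big|\sum_{j:\,z_j\in B}\xi_j\Big|>w\Big)\le Ce^{-cw^2/m},\tag{6}$$
with constants depending only on $D$ and $\sigma$. This is Dudley's tail bound for a VC class (Vershynin 2018, Theorems 8.1.6 and 8.3.18).

We first study a local model. Let $v_D$ be the volume of the unit ball. Let $\Pi$ be a Poisson process of intensity $k\lambda(z)/v_D$, marked with i.i.d. errors. For $z\in\Pi$, let $W(z)$ be the sum of the marks of its $k$ nearest points if they all lie within distance $2$, and $-\infty$ otherwise. Put
$$M(Q)=\max_{z\in\Pi\cap Q}W(z).$$
This depends only on the process within distance $2$ of $Q$. When $\lambda\equiv1$, write $F_a(v)=\mathbb P(M([0,a]^D)>v)$ and $F=F_1$.

**Lemma 4.** *For moderate $v$, fixed $a>0$ and bounded $s$:*

1. $\log F(v)\sim-v^2/(2k)$;
2. $F_a(v)\sim a^DF(v)$;
3. $F(v+sk/v)\sim e^{-s}F(v)$.

*Proof.* Write $\ell=v^2/(2k)$, so that $\ell\to\infty$ and $\ell=o(k)$.

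*One small cube.* Let $Q$ have a small fixed side $\varepsilon$. Let $G$ be the event that $Q$ contains a point and that, within a fixed large region, every ball and every intersection of two balls has a count within $\varepsilon k$ of its mean. Approximating these sets from inside and outside by a fixed fine grid gives $\mathbb P(G^c)\le C_\varepsilon e^{-c_\varepsilon k}=o(e^{-3\ell})$.

On $G$, each point of $Q$ has $k$-NN radius in $[1-2\varepsilon,1+2\varepsilon]$. Call the points within $1-(D+2)\varepsilon$ of the center of $Q$ the *core*. Call the remaining points within $1+(D+2)\varepsilon$ the *shell*. The core has $m\in[(1-C\varepsilon)k,k]$ points, and the shell has at most $C\varepsilon k$.

Each neighbor set consists of the core and the part of the shell inside some ball. Given the locations, we can therefore write
$$M(Q)=S_m+R,$$
where $S_m$ is the core sum and $R$ depends only on the shell marks. By (6), for small $\varepsilon$,
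$$\mathbb P(|R|>\varepsilon^{1/3}v\mid\text{locations})\le Ce^{-c\varepsilon^{-1/3}\ell}=o(e^{-3\ell}).$$
Condition also on $R$, and apply (5) with $w=v-R$ on the event $|R|\le\varepsilon^{1/3}v$. Averaging gives
$$\log F_\varepsilon(v)=-\big(1+O(\varepsilon^{1/3})+o(1)\big)\ell,\qquad\frac{F_\varepsilon(v+sk/v)}{F_\varepsilon(v)}=e^{-s+O(\varepsilon^{1/3})+o(1)}.\tag{7}$$
Since $F_\varepsilon\le F\le\lceil1/\varepsilon\rceil^DF_\varepsilon$, letting $\varepsilon\to0$ proves part 1.

*Two separated cubes.* Let $Q,Q'$ be fixed congruent cubes at distance $\eta>0$. We claim that
$$\mathbb P\big(M(Q)>v,\ M(Q')>v\big)=o(F(v)).\tag{8}$$
By subdivision, we may assume that their side $\varepsilon$ is as small as we like relative to $\eta$. On the events $G$ for the two cubes, their cores share at most $(1-c_\eta)k$ points. The two core sums therefore add up to $\sum_jb_j\xi_j$, with $b_j\in\{1,2\}$ and $\sum_jb_j^2\le(4-2c_\eta)k$.

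Outside an event of probability $o(e^{-3\ell})$, a double exceedance forces this sum above $2(1-\varepsilon^{1/3})v$. Apply Chernoff's bound with parameter $v/(2k)\to0$, using $\log\mathbb Ee^{\theta\xi}\sim\theta^2/2$ as $\theta\to0$. The resulting probability is at most
$$\exp\big(-\ell\,(1+c_\eta/2-2\varepsilon^{1/3}-o(1))\big).$$
For small $\varepsilon$, part 1 now gives (8).

*Parts 2 and 3.* Let $a,b>0$, and let $i,j$ be positive integers with $ia<jb$. A cube of side $jb$ contains $i^D$ separated cubes of side $a$, and is a union of $j^D$ cubes of side $b$. Bonferroni's inequality and (8) give
$$i^DF_a(v)-o(F(v))\le F_{jb}(v)\le j^DF_b(v).$$
Apply this to the pairs of sides $(a,1)$ and $(1,a)$, and optimize over $i/j$. This proves part 2. Part 3 follows from part 2 and (7) on letting $\varepsilon\to0$. ∎

The next lemma allows the intensity to vary slightly.

**Lemma 5.** *Let $Q$ be a cube of fixed side $a$. Suppose that $\lambda_0\le\lambda\le\lambda_0(1+n^{-\kappa})$ within distance $3$ of $Q$, where $\kappa>0$ is fixed and the numbers $\lambda_0$ tend to $1$. Then $\mathbb P(M(Q)>v)\sim a^DF(v)$ for moderate $v$.*

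*Proof.* Since $F(v)\ge n^{-C}$, events of probability $O(e^{-ck})$ or $O(e^{-n^c})$ are negligible.

If $\lambda\equiv\lambda_0$, dilate space by $\lambda_0^{1/D}$. The side becomes $a+o(1)$, and the change in the cutoff $2$ matters only with probability $O(e^{-ck})$. The claim then follows from Lemma 4(2) and monotonicity in $a$.

In general, couple $\Pi$ near $Q$ with a subprocess $\Pi_0$ of intensity $k\lambda_0/v_D$. Suppose first that $k\le n^{\kappa/2}$. On configurations with at most $Ck$ points near $Q$, the likelihood ratio of the two processes is $\exp(O(kn^{-\kappa}))=1+o(1)$. The other configurations are negligible under both laws, so the claim follows.

Now suppose that $k>n^{\kappa/2}$. Put $\gamma=n^{-\kappa/(4D+8)}$, and take a grid of mesh comparable to $\gamma$ that subdivides $Q$. By Poisson tail bounds, outside a negligible event, both counts in every cell near $Q$ are within a factor $1\pm\gamma$ of the mean count for $\Pi_0$.

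On this event, let $z\in\Pi$ and $z'\in\Pi_0$ lie in the same cell of $Q$. Their $k$-NN radii, in their respective processes, are both $\lambda_0^{-1/D}+O(\gamma)$. Their neighbor sets thus differ in $O(\gamma k)$ points. A union bound over the $O(k^2)$ pairs shows that all the corresponding sums differ by at most $\gamma^{1/4}\sqrt k$, except with probability $O(k^2)e^{-c/\sqrt\gamma}$.

Every cell contains points of both processes. So the two maxima differ by at most $\gamma^{1/4}\sqrt k=o(k/v)$, and Lemma 4(3) finishes the proof. ∎

*Proof of Theorem 3.*

*Localization.* Theorem 1 with $\delta=1/n$ gives $|\hat x-x_0|\le\rho:=C((\log n)/k)^{1/4}$ with probability tending to one. Put
$$h=\Big(\frac k{n\,p(x_0)v_D}\Big)^{1/D},\qquad r=\beta^{-1/2},\qquad N=(r/h)^D\asymp e^LL^{-D/4}.$$
Then $h\ll r\ll\rho\to0$ and $\log N\sim L\to\infty$. Since $k\gg\log n$, binomial tail bounds show that all points in $B(x_0,\rho)$ have $k$-NN radius at most $2h$, with probability tending to one. From now on we maximize only over these points.

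Poissonize on $B(x_0,2\rho)$ and use the coordinate $z=(x-x_0)/h$. This gives the local model with $\lambda(z)=p(x_0+hz)/p(x_0)$. Since $p$ is Hölder and $h=O(n^{-1/(4+D)})$, Lemma 5 applies uniformly to cubes of fixed side that meet $B(0,\rho/h)$.

*Normalization.* Let $u=\inf\{v:NF(v)\le1\}$. Lemma 4(1) gives $u\sim\sqrt{2kL}=\beta$. For each $s>0$ we have $NF(u)\le1<NF(u-sk/u)$, so Lemma 4(3) gives $NF(u)\to1$. Define
$$\zeta_i=\frac{x_i-x_0}r,\qquad E_i=\frac uk(W_i-u),\qquad T_i=u\big(f_k(x_i)-f(x_0)\big)-\frac{u^2}k .$$
The point $\hat x$ maximizes $T_i$. Let $g(\zeta)=\frac12\zeta^\top H\zeta$. Since $ur^2\to1$ and $h=o(r)$, Assumptions 3 and 4 give
$$T_i=E_i-g(\zeta_i)+o(1)\quad\text{uniformly for bounded }\zeta_i,\tag{9}$$
$$T_i\le E_i-c|\zeta_i|^2\quad\text{for }|\zeta_i|\ge1.\tag{10}$$

*Bounded windows.* Let $J_1,\dots,J_m$ be fixed disjoint boxes and let $s_1,\dots,s_m\in\mathbb R$. We claim that
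$$\mathbb P\Big(\max_{\zeta_i\in J_j}E_i\le s_j\text{ for all }j\Big)\to\exp\Big(-\sum_j\operatorname{vol}(J_j)e^{-s_j}\Big).\tag{11}$$
In the $z$ coordinate, $J_j$ has volume $N\operatorname{vol}(J_j)$. Fix a large integer $a$. Place in each $J_j$ a grid of $(1+o(1))N\operatorname{vol}(J_j)/(a+5)^D$ cubes of side $a$, with all cubes at mutual distance at least $5$.

The maxima over these cubes are independent. By Lemmas 4 and 5, each cube in $J_j$ exceeds $u+s_jk/u$ with probability $(1+o(1))a^De^{-s_j}/N$. The rest of the boxes is covered by $O(N/a)$ unit cubes, whose exceedance probabilities sum to $O(1/a)$. Letting $n\to\infty$ and then $a\to\infty$ proves (11).

Let $\nu(A)=\int_Ae^{-g(\zeta)}d\zeta$. Fix a box $A$ in the interior of $K=[-R,R]^D$. Partition $A$ and $K\setminus A$ into small boxes, and bound $g$ above and below on each. By (9) and (11), refining the partition gives
$$\mathbb P\Big(\max_{\zeta_i\in A}T_i\le s,\ \max_{\zeta_i\in K\setminus A}T_i\le t\Big)\to\exp\big(-\nu(A)e^{-s}-\nu(K\setminus A)e^{-t}\big).\tag{12}$$
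The two limits are independent Gumbel variables. They are almost surely distinct, and the first is larger with probability $\nu(A)/\nu(K)$.

*Tightness.* Lemma 4(3) shows that, for large $n$ and uniformly over $u\le v\le C\sqrt{k\log n}$,
$$F(v+k/u)\le F(v+k/v)\le e^{-1/2}F(v).$$
We have $(\rho/r)^2k/u=O(\sqrt{k\log n})$. Iterating therefore gives
$$F(u+yk/u)\le Ce^{-y/2}/N\qquad\text{for }0\le y\le C(\rho/r)^2 .$$
Cover the localized region outside $K$ by unit cubes of a grid in the $z$ coordinate. Each has volume $1/N$ in the $\zeta$ coordinate. By (10), Lemma 5 and a union bound, for fixed $s$ and large $R$,
$$\limsup_n\mathbb P\Big(\max_{\zeta_i\notin K}T_i>s\Big)\le C\int_{|\zeta|\ge R/2}e^{-c|\zeta|^2}d\zeta .$$
The right side tends to zero as $R\to\infty$. By (12), the maximum of $T_i$ over $[-1,1]^D$ is bounded below in probability. Hence $\hat\zeta=(\hat x-x_0)/r$ is tight.

Letting $R\to\infty$ now gives $\mathbb P(\hat\zeta\in A)\to\nu(A)/\nu(\mathbb R^D)$ for every box $A$. This is the law $N(0,H^{-1})$. Finally,
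$$2\beta\big(f(x_0)-f(\hat x)\big)=\hat\zeta^\top H\hat\zeta+o_P(1)\xrightarrow{d}\chi^2_D.\qquad∎$$

**Conclusion:** The error of the $k$-NN maximizer is governed by the gaps between extreme noise averages. This gives its exact worst-case rate, the consistency threshold $\sqrt{\log n}$, and, for regular designs, a Gaussian limit with chi-square regret.
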